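# Critical Bandwidths of Laplacian Eigenmaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each eigenvector of the graph Laplacian with Gaussian weights is known to converge, as the sample grows, provided the bandwidth $t$ is small enough. We determine how small. For uniform samples from a generic $k$-dimensional submanifold of $\mathbb R^N$, the limiting operator has only about $(t^{-1}\log t^{-1})^{k/2}$ isolated eigenvalues. We count them, with a power-saving error, in terms of the extrinsic curvature. The $i$th eigenvector has a critical bandwidth, asymptotic to $\log\lambda_i/\lambda_i$. Below it the eigenvector converges. Above it, for $k\ge2$ and small $t$ outside a discrete set, it collapses onto one data point. We also obtain the count when $t$ shrinks polynomially with the sample size.

## 1 Introduction

Belkin and Niyogi [2] proved that Laplacian Eigenmaps converges by taking two limits in turn. As the sample grows, the graph Laplacian approaches an operator $\mathbf L_t$ on the manifold. As $t\to0$, this operator approaches the Laplace-Beltrami operator.

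Unlike the other two, the intermediate operator has essential spectrum, which fills a narrow band near $1/t$. The theorem of [2] therefore carries a proviso: the $i$th eigenfunction is shown to exist only for sufficiently small $t$.

This paper is about that proviso. *How many eigenfunctions does $\mathbf L_t$ have below the band, at what bandwidth is the $i$th one lost, and what does the algorithm return in its place?*

The answers depend on the embedding. For a generic surface in $\mathbb R^3$ other than a torus, with principal curvatures $\kappa_1,\kappa_2$, the number is
$$\frac1{4\pi t}\int_{\mathcal M}\log\frac{4}{t(\kappa_1-\kappa_2)^2}\,d\mu+O(t^{-1+\delta}).$$
The next eigenvectors of the graph are asymptotically indicators of single data points, all near one umbilic of the surface. A torus of revolution, by contrast, has infinitely many eigenfunctions at every bandwidth.

### 1.1 Prior and Related Work

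The closest work is by von Luxburg, Belkin and Bousquet [16]. For a fixed kernel they proved convergence below the essential spectrum. They gave examples and analyticity conditions under which only finitely many eigenvalues lie there, and observed that later eigenvectors resemble Dirac functions. They did not determine the number of eigenvalues or its dependence on $t$.

A multiplication operator plus a compact operator is known as a Friedrichs model. Finiteness of its discrete spectrum was studied by Lakaev [14], among others. For a fixed convolution operator with a potential on $\mathbb R^d$, Borisov, Piatnitski and Zhizhina [5] give upper and lower bounds on the number of eigenvalues, and conditions for it to be infinite.

The convergence theorem of [2] covers eigenvalues of $\mathbf L_t$ up to $1/(2t)$. Rates were later obtained in [6, 8, 9, 18]. The estimates of Armstrong and Venkatraman [1] and of Divol [7], for compactly supported kernels, are uniform in the index up to a small multiple of the corresponding threshold. These ranges contain $O(t^{-k/2})$ eigenvalues, which for the Gaussian kernel turns out to be a vanishing fraction of the discrete spectrum. We know of no earlier asymptotic formula for the full count, and no proof that critical bandwidths exist.

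The expansion of the degree function is known, see [11]. We use the Birman-Schwinger principle [17], the trace inequalities of Berezin and Lieb [3, 15], and the quadratic partitions of unity familiar from Schrödinger operators.

## 2 Main Results

Let $\mathcal M\subset\mathbb R^N$ be a smooth, closed, connected $k$-dimensional submanifold, scaled so that its volume measure $\mu$ has mass one. Write $0=\lambda_1<\lambda_2\le\dots$ for the eigenvalues of its Laplace-Beltrami operator $\Delta$, and $e_i$ for orthonormal eigenfunctions. Let $\mathbf G_t$ be the positive operator on $L^2(\mathcal M)$ with kernel
$$G_t(x,y)=(4\pi t)^{-k/2}e^{-\|x-y\|^2/4t}.$$
With the degree function $g_t=\mathbf G_t1$, the operator of [2] is $\mathbf L_t=(g_t-\mathbf G_t)/t$. Its essential spectrum is the range of $g_t/t$, and it has no spectrum above that range. Let $\mathcal N(t)$ be the number of eigenvalues below $\min g_t/t$, with multiplicity.

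For independent samples $x_1,\dots,x_n$ from $\mu$, the graph Laplacian is $L=D-W$, where $W_{jl}=G_t(x_j,x_l)/(nt)$ and $D_{jj}=\sum_lW_{jl}$. Thus $D_{jj}=\hat g(x_j)/t$, where $\hat g=\frac1n\sum_lG_t(\cdot,x_l)$.

If $\mathrm{II}$ is the second fundamental form, then
$$g_t=1+t\omega+t^2\omega_2+O(t^3),\qquad \omega=\tfrac12|\mathrm{II}|^2-\tfrac14|\operatorname{tr}\mathrm{II}|^2. \tag{1}$$
Put $w=\omega-\min\omega$ and $Z=\{w=0\}$. We use two conditions.

**(A)** The Hessian of $\omega$ is positive definite at every point of $Z$.

**(B)** The values of $\omega_2$ at the points of $Z$ are distinct.

Let $c_k$ be $(2\pi)^{-k}$ times the volume of the unit ball of $\mathbb R^k$.

**Theorem 2.1** *Assume (A). There is $\delta>0$, depending only on $k$, such that as $t\to0$*
$$\mathcal N(t)=\frac{c_k}{t^{k/2}}\int_{\mathcal M}\Big(\log\frac1{t\,w}\Big)^{k/2}d\mu+O(t^{-k/2+\delta}).$$

**Theorem 2.2** *Assume (A) and (B). There are numbers $t_0\ge\tau_1\ge\tau_2\ge\dots>0$ with*
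$$\tau_i=\frac1{\lambda_i}\Big(\log\lambda_i-\log\log\lambda_i-\int_{\mathcal M}\log w\,d\mu+o(1)\Big)\qquad(i\to\infty),$$
*such that the following holds for fixed $t<t_0$ and fixed $i$, as $n\to\infty$.*

*(a) If $t<\tau_i$, then $i\le\mathcal N(t)$, and the $i$th eigenvalue and eigenvector of $L$ converge almost surely to those of $\mathbf L_t$.*

*(b) If $t>\tau_i$, then $i>\mathcal N(t)$. Suppose also that $k\ge2$ and that $t$ is none of the $\tau_j$. Then the $i$th unit eigenvector of $L$ is, up to sign, at Euclidean distance $o(1)$ in probability from the indicator of the vertex with the $(i-\mathcal N(t))$th smallest degree. This vertex converges in probability to the unique minimizer of $g_t$, which lies within $O(t)$ of $Z$.*

For a finite sample, let $\hat{\mathcal N}$ be the number of eigenvalues of $L$ below $\min_{\mathcal M}\hat g/t$. This threshold is the bottom of the essential spectrum of the point cloud operator $\hat{\mathbf L}_{t,n}$ of [2].

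**Theorem 2.3** *Assume (A). Let $t=t_n\to0$ with $nt^{k/2}=t^{-\gamma+o(1)}$, where $0<\gamma<\infty$. Then, in probability,*
$$\hat{\mathcal N}/\mathcal N(t)\longrightarrow\min(1,\gamma/2)^{k/2}.$$

The change of behavior occurs at $t\approx n^{-2/(k+4)}$. Curvature limits the count above this bandwidth, and sampling noise limits it below.

**Proposition 2.4** *Conditions (A) and (B) hold for a residual set of smooth embeddings of any closed connected manifold. For a torus of revolution in $\mathbb R^3$, $\mathcal N(t)=\infty$ for all $t$, so (A) cannot simply be dropped.*

**Note 1:** For multiple eigenvalues, Theorem 2.2(a) refers to spectral projections.

**Note 2:** For surfaces in $\mathbb R^3$, $\omega=(\kappa_1-\kappa_2)^2/4$. A surface of nonzero Euler characteristic has umbilics, and they form the set $Z$. This gives the formula in the introduction.

## 3 Structure of the proof

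Put $V_t=g_t-\min g_t$ and
$$\beta_i(t)=\sup_{\substack{S\subset L^2\\ \dim S=i}}\ \min_{0\ne f\in S}\frac{\langle\mathbf G_tf,f\rangle}{\langle V_tf,f\rangle}\in(0,\infty].$$
By the variational principle, $\mathcal N(t)=\#\{i:\beta_i(t)>1\}$.

**Part 1.** We first count the $\beta_i$ exceeding one, for a wider class of potentials. Call $V_t=t^mw_t$, with $m\ge0$, *admissible with profile $w$* if:

- $w\ge0$ is smooth and has positive definite Hessian at each of its zeros;
- $w_t$ is continuous and $|w_t-w|\le Ct$;
- $w_t\ge c\,d(\cdot,Z_t)^2$ for nonempty sets $Z_t$ of bounded cardinality.

**Theorem 3.1** *For admissible $V_t$ and any $\delta<1/(64k)$,*
$$\#\{i:\beta_i(t)>1\}=I+O(t^{-k/2+\delta}),\qquad I=\frac{c_k}{t^{k/2}}\int\Big(\log_+\frac1{t^mw}\Big)^{k/2}d\mu.$$

The estimate $\|\mathbf G_t-\mathbf H_t\|\le Ct$ of [2], where $\mathbf H_t=e^{-t\Delta}$, gives the leading order of the lower bound in Theorem 2.1. It does not give the rest. The last eigenfunctions occur where $e^{-t\lambda}\approx t$, so the error is as large as the quantity being measured. We replace it by a bound relative to $\mathbf H_t$ itself. The same bound shows that an eigenfunction, once lost, does not return.

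**Theorem 3.2** *Assume (A) and (B). There is $t_0>0$ such that, for every $i$, the function $\sqrt t\,(\beta_i(t)-\frac12)$ is nonincreasing on $(0,t_0)$.*

**Part 2.** We then turn to the random matrix.

**Theorem 3.3** *Let $k\ge2$ and fix $t$. Suppose that $g_t$ has a unique minimizer $z$, which is nondegenerate, that $\mathcal N=\mathcal N(t)$ is finite, and that $\beta_{\mathcal N+1}(t)<1$. For fixed $j\ge1$, the $(\mathcal N+j)$th unit eigenvector of $L$ is, up to sign and an error tending to zero in probability, the indicator of the vertex with the $j$th smallest degree. That vertex tends to $z$ in probability.*

**Notation:**

1. Bold letters denote operators, and inequalities between them are inequalities of quadratic forms. The number of eigenvalues of $\mathbf A$ above $s$ is $\nu(s,\mathbf A)$.

2. We write $d$ for geodesic distance, $h=\sqrt t$, $\ell=\log(1/t)$, $\Lambda=(\ell/t)^{k/2}$, and $\mathbf P=(1+\Delta)^{-2k}$, which is trace class. "With high probability" means with probability tending to one, and $O_P,o_P$ denote orders in probability.

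3. $\mathcal F$ is the reproducing kernel Hilbert space of $G_t$ on $\mathcal M$, and $G_x=G_t(x,\cdot)\in\mathcal F$. For continuous $U>0$ put
$$\mathbf B[U]=\int \frac{G_x\otimes G_x}{U(x)}\,d\mu(x),\qquad\text{so that}\quad\langle\mathbf B[U]F,F\rangle_{\mathcal F}=\int\frac{F^2}U\,d\mu .$$
This operator has the same nonzero eigenvalues as $U^{-1/2}\mathbf G_tU^{-1/2}$. Hence $\beta_i(t)$ is the increasing limit, as $\eta\downarrow0$, of the $i$th largest eigenvalue of $\mathbf B[V_t+\eta]$. Also $\mathbf G_t-U$ has exactly $\nu(1,\mathbf B[U])$ positive eigenvalues. This is the Birman-Schwinger principle, and it holds equally for the empirical measure.

4. Differentiating $F(x)=\langle F,G_x\rangle_{\mathcal F}$ gives
$$\|F\|_{C^J}\le C_Jh^{-k/2-J}\|F\|_{\mathcal F}. \tag{2}$$
Given a finite set $Y$, the functions whose derivatives of order less than $J$ vanish on $Y$ form a subspace of codimension $O(\#Y)$. On it,
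$$|F(x)|\le C_Jh^{-k/2}\big(d(x,Y)/h\big)^J\|F\|_{\mathcal F}. \tag{3}$$

## 4 Discrete Spectrum of the Functional Approximation

### 4.1 Main Objects and Outline of the Proof

**Lemma 4.1** *For smooth $f$, the function $\mathbf G_tf(x)$ extends smoothly to $(t,x)\in[0,1]\times\mathcal M$, with value $f$ at $t=0$, and (1) holds. Under (A), $V_t$ is admissible with $m=1$ and profile $\omega-\min\omega$. If (B) also holds, then for small $t$ the minimizer of $g_t$ is unique, nondegenerate and within $O(t)$ of $Z$.*

PROOF: Insert a cutoff near $y=x$, which changes the integral by a function flat at $t=0$, and substitute $y=\exp_x(hv)$. The integrand becomes smooth in $(h,x,v)$ with Gaussian decay in $v$. It is unchanged by $(h,v)\mapsto(-h,-v)$. The integral is therefore smooth and even in $h$, hence smooth in $t$.

For $y=\exp_xu$ we have
$$\|x-y\|^2=|u|^2-\tfrac1{12}|\mathrm{II}(u,u)|^2+O(|u|^5),\qquad d\mu=\big(1-\tfrac16\mathrm{Ric}(u,u)+O(|u|^3)\big)du.$$
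Gaussian moments give $\omega=\frac1{12}(|\operatorname{tr}\mathrm{II}|^2+2|\mathrm{II}|^2)-\frac13\mathrm{Scal}$. The Gauss equation $\mathrm{Scal}=|\operatorname{tr}\mathrm{II}|^2-|\mathrm{II}|^2$ yields (1).

Under (A), the implicit function theorem continues each $z\in Z$ to a smooth curve $z(t)$ of uniformly nondegenerate local minima of $(g_t-1)/t$. The value there is $\min\omega+t\omega_2(z)+O(t^2)$. Taking $Z_t=\{z(t):z\in Z\}$ gives the remaining claims. □

Let $\varphi(v)=(4\pi)^{-k/2}e^{-|v|^2/4}$ and fix a small $\epsilon_0>0$. A family of smooth kernels $K_t$ has *Gaussian type* if it satisfies two conditions. First, where $d(x,y)\ge\epsilon_0/2$, it is $O(t^p)$ with all derivatives, for every $p$. Second, there are smooth functions $q_j(x,v)$ on $T\mathcal M$, polynomial in $v$, such that for all $J$ and $p$
$$h^kK_t(x,\exp_xhv)=\varphi(v)\sum_{j<J}h^jq_j(x,v)+O\big(h^J(1+|v|)^{-p}\big)$$
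on $h|v|<\epsilon_0$, with all derivatives in $(x,v)$. We call $q_0$ the *leading polynomial*.

By Taylor's formula, $G_t$ has Gaussian type with $q_0=1$. So does the heat kernel $H_t$. Indeed, it is negligible off the diagonal, and near the diagonal it has the expansion $(4\pi t)^{-k/2}e^{-d^2/4t}\sum t^ju_j(x,y)$, with smooth $u_j$ and $u_0(x,x)=1$, valid in every $C^l$ norm [4, Chapter 2].

The argument rests on two estimates, proved in Section 4.4.

**Proposition 4.2** *Let $K_t$ be symmetric and of Gaussian type with $q_0=0$, for example $K_t=G_t-H_t$. For every $p$ and all small $t$,*
$$\pm\mathbf K_t\le t^{1/3}\mathbf H_t+t^p\mathbf P.$$

**Proposition 4.3** *Suppose $\|\chi\|_{C^l}\le C_lt^{-l/8}$ for all $l\ge0$. For every $p$ and all small $t$, uniformly in such $\chi$,*
$$\|[\mathbf H_{t/2},\chi]f\|\le t^{1/3}\|\mathbf H_{t/2}f\|+t^p\|\mathbf Pf\|.$$

Since $p$ is arbitrary, we absorb fixed powers of $t$ into $t^p$ without comment.

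### 4.2 Proof of Theorem 3.1

*Step 1: a regularized potential.* Put $\theta=t^{1/(16k)}$. Choose $O(\theta^{-2k})=O(t^{-1/8})$ functions $\chi_j$ with $\sum\chi_j^2=1$ and $\|\chi_j\|_{C^l}\le C_l\theta^{-2l}$, supported in balls $B(y_j,\theta^2)$ of bounded overlap. Define
$$U_j=t^m(w(y_j)+\theta^2),\qquad U=\sum_jU_j\chi_j^2,\qquad\phi_j=(U_j/U)^{1/2}\chi_j.$$
Since $|\nabla w|\le C\sqrt w$, we have $|\nabla\log(w+\theta^2)|\le C/\theta$. So on the $j$th ball, $U_j$, $U$ and $t^m(w+\theta^2)$ agree up to factors $1+O(\theta)$. The $\phi_j$ obey the same derivative bounds as the $\chi_j$, and $\sum\phi_j^2=1$.

Proposition 4.3 and the triangle inequality give
$$\Big|\Big(\sum_j\|\mathbf H_{t/2}\chi_jf\|^2\Big)^{1/2}-\|\mathbf H_{t/2}f\|\Big|\le t^{1/4}\|\mathbf H_{t/2}f\|+t^p\|f\|.$$
Let $\mathbf A=U^{-1/2}\big(\sum_j\chi_j\mathbf H_t\chi_j\big)U^{-1/2}$. The last inequality and Proposition 4.2 show that
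$$(1-\theta)\mathbf A-\theta\le U^{-1/2}\mathbf G_tU^{-1/2}\le(1+\theta)\mathbf A+\theta. \tag{4}$$

*Step 2: counting for $\mathbf A$.* Put $\psi_{ij}=\phi_je_i$ and $b_{ij}=e^{-t\lambda_i}/U_j$. Then
$$\sum\psi_{ij}\otimes\psi_{ij}=1,\qquad\sum b_{ij}\,\psi_{ij}\otimes\psi_{ij}=\mathbf A.$$
For $s\in[\frac12,2]$, the Berezin-Lieb inequalities read
$$\sum\min(b_{ij},s)\|\psi_{ij}\|^2\le\operatorname{tr}\min(\mathbf A,s)\le\sum\min\big(\langle\mathbf A\psi_{ij},\psi_{ij}\rangle,s\|\psi_{ij}\|^2\big). \tag{5}$$
For the left one, let $\Pi$ be the spectral projection of $\mathbf A$ on $(s,\infty)$. The trace then equals $\sum\big(s\|\Pi\psi_{ij}\|^2+b_{ij}\|(1-\Pi)\psi_{ij}\|^2\big)$. The right one holds because $\min(\mathbf A,s)$ lies below both $\mathbf A$ and $s$.

In $\langle\mathbf A\psi_{ij},\psi_{ij}\rangle=\sum_lU_l^{-1}\|\mathbf H_{t/2}\phi_l\phi_je_i\|^2$, only boundedly many $l$ contribute, and each has $U_l=(1+O(\theta))U_j$. Proposition 4.3 with $\chi=\phi_l\phi_j$ gives
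$$\langle\mathbf A\psi_{ij},\psi_{ij}\rangle\le b_{ij}\big((1+C\theta)\|\psi_{ij}\|^2+Ct^{1/3}\big)+t^p(1+\lambda_i)^{-2k}.$$
Weyl's law gives $\sum_i\max_j\min(b_{ij},s)\le C\Lambda$, and $\sum_j\|\psi_{ij}\|^2=1$. The two ends of (5) therefore differ by at most $C(\theta+t^{1/3-1/8})\Lambda\le C\theta\Lambda$. Writing $\nu_0(u)=\sum_{b_{ij}>u}\|\psi_{ij}\|^2$, this says
$$\int_0^s\big(\nu(u,\mathbf A)-\nu_0(u)\big)\,du=O(\theta\Lambda). \tag{6}$$

The local Weyl law [12] states that $\sum_{\lambda_i<\lambda}e_i(x)^2=c_k\lambda^{k/2}+O((1+\lambda)^{(k-1)/2})$, uniformly in $x$ and $\lambda\ge0$. For $|u-1|\le2\sqrt\theta$ it yields
$$\nu_0(u)=\frac{c_k}{t^{k/2}}\sum_j\int\phi_j^2\Big(\log_+\frac1{uU_j}\Big)^{k/2}d\mu+O(h\Lambda).$$
On the $j$th ball, $|\log(uU_j)-\log(t^mw)|\le C\sqrt\theta+\log(1+\theta^2/w)$. Because the zeros of $w$ are nondegenerate, this bound has integral $O(\sqrt\theta)$ over $\mathcal M$, and all powers of $|\log w|$ are integrable. Now use Cauchy-Schwarz together with
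$$|a_+^{k/2}-b_+^{k/2}|\le C|a-b|^{1/2}(1+|a|+|b|)^{k/2}.$$
We get $\nu_0(u)=I+O(\theta^{1/4}\Lambda)$.

Take differences of (6) over intervals of length $\sqrt\theta$ on either side of $s$. Since $\nu(\cdot,\mathbf A)$ is monotone, $\nu(s,\mathbf A)=I+O(\theta^{1/4}\Lambda)$ for $|s-1|\le\sqrt\theta$. By (4),
$$\nu(s,\mathbf B[U])=I+O(\theta^{1/4}\Lambda)\qquad\text{whenever }s=1+O(\theta). \tag{7}$$

*Step 3: removing the regularization.* Since $V_t\le(1+C\theta)U$, (7) gives the lower bound in the theorem.

For the upper bound, note that $V_t\ge(1-C\theta)U$ outside $\Omega=\{w<\theta\}$. The set $\Omega$ lies in boundedly many balls of radius $C\sqrt\theta$. Let $Y$ consist of $Z_t$ and an $h\theta^{1/4}$-net of $\Omega$, with $\#Y\le C\theta^{k/4}t^{-k/2}$. For unit $F$ in the subspace of (3) and $x\in\Omega$,
$$|F(x)|\le C_Jh^{-k/2-1}\theta^{(J-1)/4}\,d(x,Z_t).$$
For a large fixed $J$, admissibility gives $\int_\Omega F^2/V_t\le\theta$. On this subspace, therefore,
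$$\mathbf B[V_t+\eta]\le(1+C\theta)\mathbf B[U]+\theta\qquad\text{for all }\eta>0.$$
By (7), $\nu(1,\mathbf B[V_t+\eta])\le I+O(\theta^{1/4}\Lambda)+O(\#Y)$. Letting $\eta\to0$ completes the proof. □

### 4.3 Proof of Theorem 3.2

The minima of $g_t$ move with $t$, so we first hold them still. Choose a smooth family of diffeomorphisms $\Phi_t$ with $\Phi_0=\mathrm{id}$ and $\Phi_t(z)=z(t)$ for $z\in Z$. Let $J_t$ be the Jacobian. The substitution $f\mapsto J_t\cdot(f\circ\Phi_t)$ shows that $\beta_i$ is unchanged when $G_t$ and $V_t$ are replaced by
$$\tilde G_t(x,y)=G_t(\Phi_tx,\Phi_ty),\qquad\tilde V_t=t\,\tilde w_t/J_t,\qquad\text{where }\tilde w_t=(V_t/t)\circ\Phi_t.$$
Fix $f\ne0$ and put $a(t)=\langle\tilde{\mathbf G}_tf,f\rangle$ and $b(t)=\langle\tilde V_tf,f\rangle$. All constants below are independent of $f$.

*The denominator.* By (B) and the proof of Lemma 4.1, $\tilde w_t(x)$ is smooth up to $t=0$, and $\tilde w_t(z)$ is nondecreasing in small $t$ for each $z\in Z$. The function $\tilde w_t-\tilde w_t(z)$ vanishes to second order at $z$ for every $t$, and hence so does its $t$-derivative. Thus $\partial_t\tilde w_t\ge-Cd(\cdot,Z)^2\ge-C\tilde w_t$. For small $t$ we obtain
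$$tb'\ge\tfrac34b,\qquad\tilde V_t\ge ct\,d(\cdot,Z)^2. \tag{8}$$

*The numerator.* By Taylor's formula, $\tilde G_t$ and $t\partial_t\tilde G_t$ have Gaussian type, with leading polynomials $1$ and $|v|^2/4-k/2$. These are also the leading polynomials of $H_t$ and $-t\Delta H_t$. Apply Proposition 4.2 to both differences. Since $\Delta\mathbf H_t\ge0$,
$$t\partial_t\tilde{\mathbf G}_t\le t^{1/3}\mathbf H_t+t^3\mathbf P\le2t^{1/3}\tilde{\mathbf G}_t+2t^3\mathbf P. \tag{9}$$

To absorb the last term, take $\phi$ with $\|\phi\|_{C^1}\le1$. Interpolate it on $Z$ by $\psi=\sum_{z\in Z}\alpha_z(4\pi t)^{k/2}\tilde G_t(z,\cdot)$. The interpolation matrix tends to the identity, so the $\alpha_z$ are bounded. Cauchy-Schwarz for the positive kernel $\tilde G_t$ gives $|\langle f,\psi\rangle|\le C\sqrt a$. Moreover
$$|\phi-\psi|\le Ch^{-1}d(\cdot,Z)\le Ct^{-1}\tilde V_t^{1/2},$$
so $|\langle f,\phi-\psi\rangle|\le Ct^{-1}\sqrt b$. The Sobolev space of order $2k$ embeds in $C^1$, and duality gives $\langle\mathbf Pf,f\rangle\le Ct^{-2}(a+b)$.

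Hence (9) implies $ta'\le\frac14(a+b)$ for small $t$. Together with (8), this shows that $R=a/b$ satisfies $tR'\le-\frac12(R-\frac12)$. So $\sqrt t(R-\frac12)$ is nonincreasing. This property survives the minimum over $f\in S$ and the supremum over $S$. □

### 4.4 Proof of the Relative Estimates (Propositions 4.2 and 4.3)

**Lemma 4.4** *If $K_t$ has Gaussian type, then for all $\epsilon,p>0$ and small $t$,*
$$\|\mathbf K_tf\|\le t^{-\epsilon}\|(\mathbf H_t+t^p\mathbf P)f\|.$$

PROOF: Let $X$ be a vector field acting on the first variable. In the coordinates $(x,v)$, the operator $hX$ becomes $hX+\zeta(x,hv)\cdot\partial_v$, with $\zeta$ smooth and $\zeta(x,0)=-X(x)$. It therefore preserves Gaussian type and acts on the leading term $q_0\varphi$ as $-X(x)\cdot\partial_v$.

The derivatives of $\varphi$ span all polynomial multiples of $\varphi$. Using a partition of unity, we find a polynomial $\mathbf Q_0$ in operators $hX$, with smooth coefficients, such that $\mathbf Q_0H_t$ has the same leading polynomial as $K_t$. Then $(K_t-\mathbf Q_0H_t)/h$ again has Gaussian type. After $J$ such steps,
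$$\mathbf K_t=\mathbf Q\mathbf H_t+h^J\mathbf K_t',$$
where $K_t'$ has Gaussian type and $\mathbf Q$ is a polynomial of fixed degree in operators $hX$, with uniformly smooth coefficients.

Integration by parts gives $\|\mathbf K'_tf\|\le Ch^{-5k}\|\mathbf Pf\|$. So the second term is at most $t^p\|\mathbf Pf\|$ once $J>2p+5k$. For the first, elliptic regularity gives $\|\mathbf Qu\|\le C\|(1+t\Delta)^qu\|$ for some $q\ge1$. For small $t$ and all $\lambda\ge0$,
$$(1+t\lambda)^qe^{-t\lambda}\le t^{-\epsilon/2}e^{-t\lambda}+t^p(1+\lambda)^{-2k}.$$
This is immediate if $(1+t\lambda)^q\le t^{-\epsilon/2}$. Otherwise, for any $l$, the left side is at most $C_l(1+t\lambda)^{-2k-l}\le C_lt^{l\epsilon/(2q)-2k}(1+\lambda)^{-2k}$. The spectral theorem finishes the proof. □

PROOF:[Proposition 4.2] The family $K_t/h$ has Gaussian type. With $\mathbf T=\mathbf H_t+t^p\mathbf P$ and $\epsilon=1/6$, the lemma gives $\mathbf K_t^2\le t^{2/3}\mathbf T^2$. The square root is operator monotone, so $|\mathbf K_t|\le t^{1/3}\mathbf T$. □

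PROOF:[Proposition 4.3] The commutator has kernel $H_{t/2}(x,y)(\chi(y)-\chi(x))$, which is negligible off the diagonal. Near the diagonal, use fixed cutoffs and local frames to write
$$\chi(\exp_xhv)-\chi(x)=\sum_{1\le|\alpha|<J}t^{3|\alpha|/8}a_\alpha(x)v^\alpha+R(x,v).$$
The $a_\alpha$ are uniformly bounded. The remainder and its $v$-derivatives of order at most $4k\le J$ are $O(t^{3J/8}(1+|v|)^J)$. Integration by parts bounds its contribution by $Ct^{3J/8}h^{-5k}\|\mathbf Pf\|$, which suffices for large $J$.

The kernels $v^\alpha H_{t/2}$, with the cutoffs, do not depend on $\chi$ and have Gaussian type in the parameter $t/2$. Apply Lemma 4.4 to each of them with $\epsilon<\frac38-\frac13$. □

## 5 Spectrum of the Empirical Approximation

### 5.1 Fixed Bandwidth (Theorem 3.3)

Here $t$ is fixed and constants may depend on it. By the law of large numbers, $\hat g\to g_t$ in $C^2$. With high probability $\hat g$ has a unique minimizer $\hat z$, and
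$$d(\hat z,z)\le C|\nabla\hat g(z)|=O_P(n^{-1/2}).$$
Put $r=(\hat g-\hat g(\hat z))^{1/2}\asymp d(\cdot,\hat z)$ and $\varrho=n^{-1/k}$. Renumber the data so that $r_l=r(x_l)$ increases, and set $r_0=0$. The matrix
$$A=tL-\hat g(\hat z)=\operatorname{diag}(r_l^2)-\big(G_t(x_j,x_l)/n\big)_{j,l}$$
has the same eigenvectors as $L$, in the same order.

**Lemma 5.1** *(i) For fixed $j\ge1$, both $r_j/\varrho$ and $\varrho/(r_j-r_{j-1})$ are $O_P(1)$.*

*(ii) For $q>0$, $\frac1n\sum_{l\ge1} r_l^{-q}=O_P(\log n+\varrho^{k-q})$. If $q<k$, the part of this sum with $r_l\le\eta$ tends to zero in probability as $n\to\infty$ and then $\eta\to0$.*

PROOF: There are $j$ data points within $O_P(\varrho)$ of $z$, and $n^{-1/2}\le\varrho$. Hence $r_j=O_P(\varrho)$.

Work on the event $\mathcal E$ that $\hat g$ lies in a small fixed $C^2$ ball about $g_t$. Let $x,x'$ be the first two points in the original numbering, and define $\tilde r$ like $r$ after deleting their terms from $\hat g$. The deleted terms have gradient $O(1/n)$. Thus $r^2\le\tilde r^2+Cr/n$, and likewise with $r,\tilde r$ exchanged. It follows that $|r-\tilde r|\le C/n$.

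The function $\tilde r$ is independent of $x,x'$. It is comparable to the distance from its zero, and increases at a rate bounded below along short geodesics from that point. Polar coordinates give, for fixed $R\ge1\ge\epsilon>0$ and large $n$,
$$\mathbb P\{\mathcal E,\ r(x)\le s\}\le C(s+1/n)^k,$$
$$\mathbb P\{\mathcal E,\ r(x),r(x')\le R\varrho,\ |r(x)-r(x')|\le\epsilon\varrho\}\le C(R\varrho)^{2k-1}(\epsilon\varrho+1/n).$$
Since $1/n=o(\varrho)$, union bounds over points and pairs prove (i). The first bound also gives
$$\mathbb E\big[r(x)^{-q};\ \mathcal E,\ \epsilon\varrho\le r(x)\le\eta\big]\le C\eta^{k-q}+C\int_{\epsilon\varrho}^\eta s^{k-q-1}ds.$$
Together with (i), this proves (ii). □

**Lemma 5.2** *Fix $J$. Let $E=o_P(1)$ be random, and suppose that the nearest of $r_1^2,\dots,r_n^2$ to $E$ is $r_j^2$, with $j\le J$. With high probability, the solutions of the equations $((A-E)u)_l=0$, $l\ne j$, are the multiples of a single vector $u$, and*
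$$u_j=1,\qquad\sum_{l\ne j}u_l^2=o_P(1),\qquad((A-E)u)_j=r_j^2-E+o_P(\varrho^2).$$

PROOF: For $l\ne j$ we have $|r_l^2-E|\ge\frac12|r_l^2-r_j^2|$. So Lemma 5.1(i) gives, uniformly in $l\neq j$,
$$|r_l^2-E|^{-1}\le O_P(1)\,r_l^{-2}. \tag{10}$$
With $F=\sum u_lG_{x_l}\in\mathcal F$, the equations are equivalent to
$$u_l=\frac{F(x_l)}{n(r_l^2-E)}\quad(l\ne j),\qquad(1-\hat{\mathbf B})F=u_jG_{x_j},\qquad\hat{\mathbf B}=\frac1n\sum_{l\ne j}\frac{G_{x_l}\otimes G_{x_l}}{r_l^2-E}.$$
We claim that $\|(1-\hat{\mathbf B})^{-1}\|=O_P(1)$. Since $\beta_{\mathcal N}>1>\beta_{\mathcal N+1}$, we know that
$$\|(1-\mathbf B[V_t+\eta])^{-1}\|\le C\qquad\text{for small }\eta>0. \tag{11}$$

*Case $k\ge3$.* Here $1/V_t$ is integrable, so $\mathbf B[V_t+\eta]$ has a norm limit $\mathbf B$, and $1-\mathbf B$ is invertible by (11). Also $\hat{\mathbf B}\to\mathbf B$ in probability. Away from $z$ this is the law of large numbers for Hilbert-Schmidt operators. The terms near $z$ are controlled by (10) and Lemma 5.1(ii) with $q=2$. The claim follows.

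*Case $k=2$.* Now $\int1/V_t=\infty$, and we split off the divergence:
$$\mathbf B[V_t+\eta]=s_\eta\,G_z\otimes G_z+\mathbf B'+o(1),\qquad\mathbf B'=\int\frac{G_x\otimes G_x-G_z\otimes G_z}{V_t(x)}\,d\mu.$$
Here $s_\eta\to\infty$, and $\mathbf B'$ is compact because its integrand has finite rank and norm $O(1/d(x,z))$.

The compression of $1-\mathbf B'$ to $G_z^\perp$ is invertible. Otherwise $(1-\mathbf B')F_0=\alpha G_z$ for some unit $F_0\perp G_z$ and scalar $\alpha$, and the vectors $F_0+\alpha G_z/(s_\eta\|G_z\|^2)$ would contradict (11).

Split $\hat{\mathbf B}=\hat s\,G_{\hat z}\otimes G_{\hat z}+\hat{\mathbf B}'$ in the same way, with $\hat s=\frac1n\sum_{l\ne j}(r_l^2-E)^{-1}$. The argument of the first case, with $q=1$, gives $\hat{\mathbf B}'\to\mathbf B'$. The terms of $\hat s$ with $l<j$ sum to $O_P(1)$, and the others are positive. By the law of large numbers outside shrinking neighborhoods of $z$, $\hat s\to\infty$ in probability.

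In the decomposition $\mathbb RG_{\hat z}\oplus G_{\hat z}^\perp$, the scalar block of $1-\hat{\mathbf B}$ thus tends to $-\infty$. The off-diagonal blocks are bounded, and the remaining block has bounded inverse. The Schur complement formula proves the claim.

*Conclusion.* Take $u_j=1$, so that $\|F\|_{\mathcal F}=O_P(1)$. If $k=2$, the identity $\hat sF(\hat z)G_{\hat z}=F-\hat{\mathbf B}'F-G_{x_j}$ shows in addition that $F(\hat z)=o_P(1)$. In both cases $|F(x_l)|\le|F(\hat z)|+O_P(1)r_l$. By (10) and Lemma 5.1(ii) with $q=2$ and $q=4$,
$$\sum_{l\ne j}u_l^2=O_P\Big(\frac{\log n}n+F(\hat z)^2\varrho^{2k-4}\Big)=o_P(1).$$
Finally, $((A-E)u)_j=r_j^2-E-F(x_j)/n$, and $F(x_j)/n=o_P(\varrho^2)$ in both cases. □

PROOF:[Theorem 3.3] Let $E_1\le E_2\le\dots$ be the eigenvalues of $A$. For small fixed $\eta>0$, the operator $\frac1n\sum G_{x_l}\otimes G_{x_l}/(r_l^2+\eta)$ converges to $\mathbf B[V_t+\eta]$. By the Birman-Schwinger principle, with high probability exactly $\mathcal N$ of the $E_i$ lie below $-\eta$. Positivity of the kernel matrix gives $E_i\le r_i^2$.

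For fixed $i>\mathcal N$, therefore, $E_i=o_P(1)$, and the nearest $r_l^2$ has index $j(i)\le i$. By Lemma 5.2, the $i$th eigenvector is asymptotically the indicator of vertex $j(i)$, and $E_i=r_{j(i)}^2+o_P(\varrho^2)$. Orthogonality of the eigenvectors forces $j(i)$ to be strictly increasing.

Conversely, Lemma 5.2 with $E=r_j^2$ gives an approximate eigenvector. Hence, for each fixed $j$, some eigenvalue lies within $o_P(\varrho^2)$ of $r_j^2$, and its index exceeds $\mathcal N$. By the spacing in Lemma 5.1(i), the sequence $j(i)$ skips no value. So $j(i)=i-\mathcal N$ with high probability. Since $r_{j(i)}\to0$, the vertex tends to $z$. □

### 5.2 Shrinking Bandwidth

Now assume the hypotheses of Theorem 2.3. Put $b=\min(1,\gamma/2)$ and $K=(G_t(x_j,x_l)/n)_{j,l}$. Let $\hat V=\hat g-\min_{\mathcal M}\hat g$, and return to the original numbering of the data.

**Lemma 5.3** *For fixed $a>0$, $\nu(t^a,K)=(c_ka^{k/2}+o_P(1))\Lambda$.*

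PROOF: Let $\rho=ht^\kappa$ with $0<\kappa<\gamma/k$. Partition $\mathcal M$ into the Voronoi cells of a maximal $\rho$-separated set. On each cell, take an $L^2$-orthonormal basis of the polynomials of degree less than $J$ in normal coordinates. Its members are bounded by $C\rho^{-k/2}$. Since $n\rho^k$ grows like a power of $1/t$, Bernstein's inequality shows that the empirical Gram matrices of these bases tend to the identity, simultaneously on all cells.

By (2), for large $J$ every unit $F\in\mathcal F$ is uniformly within $t^p$ of such a piecewise polynomial. So with high probability, for all unit $F$,
$$\tfrac12\int F^2d\mu-t^p\le\tfrac1n\sum F(x_l)^2\le2\int F^2d\mu+t^p.$$
The forms $\frac1n\sum F(x_l)^2$ and $\int F^2$ on $\mathcal F$ have the nonzero eigenvalues of $K$ and $\mathbf G_t$ respectively. By Proposition 4.2, the $i$th largest eigenvalue of $K$ is within a factor $4$ of $e^{-t\lambda_i}$, up to an additive $O(t^p)$. Take $p>a$ and apply Weyl's law. □

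**Lemma 5.4** *For small $\epsilon>0$ there are $p,\kappa>0$ such that with high probability:*

*(i) $\hat V\le t^{b-\epsilon}$ on $\mathcal M$;*

*(ii) $\hat V(x_l)\ge t^p$ for all $l$;*

*(iii) the set $\{\hat V<t^{b+\epsilon}\}$ is covered by at most $t^{-k/2}$ balls of radius $ht^\kappa$.*

PROOF: Put $\xi=\hat g-g_t$ and $\sigma=(nh^k)^{-1/2}=t^{\gamma/2+o(1)}$. Bernstein's inequality gives
$$\mathbb P\{|\xi(x)|>u\sigma\}\le2e^{-cu^2}\qquad(0\le u\le\ell), \tag{12}$$
and the same for each component of $h\nabla\xi(x)$. A union bound over a polynomially fine net shows that $|\xi|+h|\nabla\xi|\le\sigma\ell$ everywhere, with high probability. Since $V_t\le Ct$, (i) follows.

For (ii), condition on $x_1$ and fix a unit tangent vector $e$ there. In the coordinates $y=\exp_{x_1}(hv)$, with $v_1=v\cdot e$, the function $h^{k+1}\partial_eG_t(x_1,y)$ tends in $C^1$ to $\frac12v_1\varphi(v)$. The $v_1$-derivative of this limit is bounded below on $|v|\le1$. So a sample point conditioned to lie in $B(x_1,h)$ contributes to $\partial_e\hat g(x_1)$ a variable with density at most $Cn$.

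Condition on which of the other points lie in this ball, and on all positions except that of the first such point. This gives
$$\mathbb P\{|\partial_e\hat g(x_1)|\le n^{-3}\}\le Cn^{-2}+e^{-cnh^k}.$$
Since $\hat V\ge0$, we have $|\nabla\hat V|^2\le2\|\nabla^2\hat V\|_\infty\hat V\le Ch^{-k-2}\hat V$. A union bound over $l$ proves (ii).

For (iii), suppose first that $\gamma>2$. Then $\sigma\ell\le t^{1+\epsilon}$. The set lies in $\{V_t<3t^{1+\epsilon}\}$, hence within $Ct^{\epsilon/2}$ of $Z_t$, and $\kappa=\epsilon/4$ works.

Suppose now that $\gamma\le2$. Choose $\lfloor t^{-1/8}\rfloor$ points $y_j$ within $t^{1/4}$ of a minimizer of $g_t$, such that the balls $B(y_j,h\ell)$ are disjoint. Then $V_t(y_j)\le Ct^{3/2}\le\sigma$. Let $S_j$ be the contribution to $\hat g(y_j)$ from the $j$th ball; the rest is smaller than any power of $t$. We have $\operatorname{Var}S_j\asymp\sigma^2$. For a small constant $a>0$, the Berry-Esseen theorem gives
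$$\mathbb P\{S_j\le\mathbb ES_j-2a\sigma\sqrt\ell\}\ge t^{Ca^2}-C\sigma\ge t^{1/16}.$$

The contributions of one sample point to $(S_j)$ are nonnegative with at most one nonzero entry, so they are negatively associated. Negative association is preserved under independent sums [13]. Thus the probability that none of these events occurs is at most $(1-t^{1/16})^{\lfloor t^{-1/8}\rfloor}\to0$. Consequently, with high probability,
$$\min\hat g\le\min g_t-a\sigma\sqrt\ell .$$

Fix an $ht^\kappa$-net with $O(t^{-k/2-k\kappa})$ points. If $\hat V(x)<t^{b+\epsilon}\le\sigma$, then $\xi(x)\le\sigma-a\sigma\sqrt\ell$. The gradient bound then gives $\xi\le-\frac a2\sigma\sqrt\ell$ at the nearest net point. By (12), the expected number of such net points is $O(t^{-k/2-k\kappa+ca^2/4})$. This is $o(t^{-k/2})$ for small $\kappa$, and Markov's inequality proves (iii). □

## 6 Main Theorems

PROOF:[Theorem 2.1] Combine Lemma 4.1 with Theorem 3.1. □

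PROOF:[Theorem 2.2] Take $t_0$ small enough for Theorem 3.2 and Lemma 4.1, and so that $\mathcal N(t)$ is finite on $(0,t_0)$. Define
$$\tau_i=\sup\{t<t_0:\beta_i(t)>1\}.$$
Since $\mathcal N(t)$ is finite and tends to infinity as $t\to0$, we have $\tau_i>0$ and $\tau_i\downarrow0$. By Theorem 3.2, $\beta_i(t)\ge1$ implies $\beta_i(s)>1$ for all $s<t$. Therefore $\beta_i>1$ on $(0,\tau_i)$ and $\beta_i<1$ on $(\tau_i,t_0)$.

Part (b) now follows from Lemma 4.1 and Theorem 3.3. For (a) we use [16, Section 7]: for a continuous, symmetric, strictly positive kernel on a compact space, the eigenvalues below the range of the degree function are almost sure limits of their empirical counterparts, and so are the corresponding spectral projections.

It remains to locate $\tau_i$. The main term in Theorem 2.1 is continuous in $t$. Approaching $t=\tau_i$ from both sides gives
$$i=c_kt^{-k/2}\Big(\int(\ell-\log w)^{k/2}d\mu+O(t^\delta)\Big).$$
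On the other hand, $i=c_k\lambda_i^{k/2}(1+O(\lambda_i^{-1/2}))$. Expanding in $1/\ell$, we find
$$t\lambda_i=\ell-\int\log w\,d\mu+O(1/\ell).$$
Taking logarithms gives $\ell=\log\lambda_i-\log\log\lambda_i+o(1)$, and the formula follows. □

PROOF:[Theorem 2.3] The number $\hat{\mathcal N}$ counts the positive eigenvalues of $K-\operatorname{diag}\hat V(x_l)$. Lemma 5.4(i) gives $\hat{\mathcal N}\ge\nu(t^{b-\epsilon},K)$.

For the upper bound, let $Y$ be the set of centers in Lemma 5.4(iii). For large $J$, parts (ii) and (iii) show that every $F$ in the subspace of (3) satisfies
$$\frac1n\sum\frac{F(x_l)^2}{\hat V(x_l)}\le\frac{t^{-b-\epsilon}}n\sum F(x_l)^2+\frac12\|F\|_{\mathcal F}^2.$$
By the Birman-Schwinger principle, $\hat{\mathcal N}\le\nu(t^{b+2\epsilon},K)+O(t^{-k/2})$. Now apply Lemma 5.3, use $\mathcal N(t)\sim c_k\Lambda$, and let $\epsilon\to0$. □

PROOF:[Proposition 2.4] We use Thom's multijet transversality theorem [10, Chapter II]: for a residual set of maps, the jets at one point, or at two distinct points, are transverse to any given countable family of submanifolds.

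The gradient of $\omega$ with respect to $\mathrm{II}$ is $T=\mathrm{II}-\frac12(\operatorname{tr}\mathrm{II})\langle\cdot,\cdot\rangle$. The set $\Sigma=\{T=0\}$ consists of the umbilic jets if $k=2$, and of the jets with $\mathrm{II}=0$ otherwise. Its codimension exceeds $k$, except for plane curves and surfaces in $\mathbb R^3$, where it equals $k$. In those two cases $\omega$ is a positive multiple of $|T|^2$, so a transverse intersection with $\Sigma$ is a nondegenerate minimum.

Off $\Sigma$, the differential $d\omega$ is affine in the third derivatives of the embedding, and its linear part is contraction with $T$. This linear map is onto, because its adjoint is multiplication of linear forms by a nonzero vector-valued quadratic form. Hence $(\omega,d\omega)$ is a submersion off $\Sigma$. Generically, then, $\omega$ is a Morse function, and two critical points share a value only if both lie in $\Sigma$.

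On the connected set $\Sigma$, $\omega_2$ is an analytic function of a finite jet. It is not constant: for the graph of $\alpha u_1^3$, Gaussian moments give $\omega_2(0)=(54-30)\alpha^2$. So the pairs of jets in $\Sigma$ with equal $\omega_2$ form a countable union of submanifolds of codimension greater than $2k$, which is generically avoided. This proves (A) and (B).

On a torus of revolution, $V_t$ vanishes on a parallel circle $\Gamma$, and $V_t\le Cd(\cdot,\Gamma)^2$. Let $\vartheta$ be the angle of rotation, and put
$$f_j=\eta^{-1}\cos(j\vartheta)\,\mathbf 1_{\{d(\cdot,\Gamma)<\eta\}},\qquad j=1,\dots,i.$$
As $\eta\to0$, we have $\langle V_tf_j,f_l\rangle=O(\eta)$, while the $f_j$ converge weakly to linearly independent measures. The Gaussian kernel is strictly positive definite on measures, so $(\langle\mathbf G_tf_j,f_l\rangle)$ has a positive definite limit. Thus $\beta_i(t)=\infty$ for every $i$. □

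**A Note on Other Densities:** Suppose the data have a smooth positive density $\pi$ with nondegenerate global minima. The limiting operator is $f\mapsto(f\,\mathbf G_t\pi-\mathbf G_t(\pi f))/t$ on $L^2(\pi\mu)$. Taking $\pi f$ as the unknown leads to the potential $(\mathbf G_t\pi-\min\mathbf G_t\pi)/\pi$. As in Lemma 4.1, it is admissible, now with $m=0$. Theorem 3.1 gives
$$\mathcal N(t)=\frac{c_k}{t^{k/2}}\int\Big(\log\frac{\pi}{\pi-\min\pi}\Big)^{k/2}d\mu+O(t^{-k/2+\delta}).$$
The logarithmic gain of Theorem 2.1 is therefore absent for such densities.

## 7 Conclusions

The requirement in [2] that $t$ be small for the $i$th eigenfunction to exist reflects a sharp transition. On a generic manifold it occurs at $t\approx\log\lambda_i/\lambda_i$, with a correction given by the mean of $\log(\omega-\min\omega)$. Past the transition, more data do not help, and the eigenvector only marks a vertex of low degree. The phenomenon is specific to the unnormalized Laplacian, since normalization reduces the essential spectrum to a point.

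Several questions remain open. We have not described the lost eigenvectors at $t=\tau_j$, on curves, or in the joint limit of Theorem 2.3. We have not optimized $\delta$, and we do not know whether $\mathbf L_t$ generically has eigenvalues inside its essential spectrum.
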